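# A sharp threshold for quantum Gibbs sampling in weakly correlated Gaussian landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading exponential order, the classical and quantum query complexity of Gibbs sampling from unit-variance Gaussian potentials of rank $L$ on $M$ sites whose correlations, outside small neighbourhoods, are nearly as weak as the rank allows. The regime is $n\sim\log M/\log L\to\infty$ with $n\log n\ll\log L\le\mathrm{poly}(n)$, at inverse temperature $b\sqrt n$. The covariance is known, and quantum queries have $p$ bits of precision with $n\ll p\ll\log L$. The classical complexity is $e^{nb^2/2+o(n)}$. The quantum complexity is exactly one for $b<2$ and is $e^{nJ(b)+o(n)}$ for $b\ge2$, where $J(b)=\frac12\int_2^b\sqrt{t^2-4}\,dt$. In this regime the law holds for random trigonometric polynomials on tori of any fixed dimension, and for an explicit Gevrey family on which the algorithms use polynomially many gates per query.

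**Motivation.** How much can a quantum computer accelerate sampling from a rugged landscape? Olivucci et al. [1] proved the first separation for Gibbs sampling on a continuous domain. It is nearly quadratic in the ratio of the largest to the smallest density. Their hard instances hide one well in a flat potential, which is impossible for analytic functions.

Larger separations are known for related search and optimization tasks. They come from specially built objectives [2], and from random constraints on codes [3, 4] treated by decoded quantum interferometry (DQI) [5] or its ancestor, Regev's reduction [6]. Zhou, Shutty, Sellke and Jordan [7] used DQI to sample Gibbs measures of spin glasses, at temperatures that a classical algorithm also reaches. These works establish what particular quantum algorithms achieve. As [4] and [7] point out, their quantum thresholds are not proved to be barriers.

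We find the barrier, and the cost of crossing it, for a class of landscapes in which nothing is planted. These are finite-rank relatives of Derrida's random energy model [8], and they include the random Fourier feature model of Gaussian processes [9]. The main step is a lower bound against every quantum algorithm. It has to permit an exponential speedup at one temperature and forbid it at a slightly lower one, although the free energy has no singularity in between.

**Setting and main result.** Let $\Gamma$ be a set of $M$ sites. Let $\mathcal V$ be a finite set of *query vectors* in the unit ball of $\mathbb R^L$ that contains a unit vector $\varphi(x)$ for each site $x$. These data are public. The unknown input is a standard Gaussian vector $g\in\mathbb R^L$, which defines
$$V(x)=\langle g,\varphi(x)\rangle,\qquad \pi(x)=\frac{e^{-\beta V(x)}}{MZ},\qquad Z=\frac1M\sum_x e^{-\beta V(x)}.$$
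The covariance is $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$. A sequence of such models, indexed by $n\to\infty$, is *weakly correlated* if two conditions hold.

- **(H1)** $\log M=(1+o(1))\,n\log L$, $\;n\log n=o(\log L)$, and $\log L,\ \log|\mathcal V|\le n^{O(1)}$.
- **(H2)** There are $A\le n^{O(1)}$ and $\kappa\le n^{O(1)}L^{-1/2}$ such that each $v\in\mathcal V$ satisfies $|\langle v,\varphi(x)\rangle|\le\kappa$ at all but at most $A$ sites. We call the exceptional sites *near* $v$.

Since $K$ has trace $M$ and rank at most $L$, necessarily $\kappa^2\ge1/L-A/M$. Thus (H2) asks for the smallest possible correlations, up to a polynomial in $n$. Independent random unit vectors satisfy it with high probability. One admissible scaling is $L=2^{n^2}$, $M=2^{n^3}$.

A classical query returns $\langle g,v\rangle$ exactly, for *any* $v\in\mathbb R^L$. This covers values, partial derivatives and all other linear functionals of the potential.

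For quantum queries, fix an integer precision $p$ with $n=o(p)$ and $p=o(\log L)$. A *valid table* is a map $F:\mathcal V\to2^{-p}\mathbb Z$ with $|F(v)-\langle g,v\rangle|\le2^{1-p}$ for all $v$. A query is the unitary $|v,y\rangle\mapsto|v,y+F(v)\rangle$, where $y\in2^{-p}\mathbb Z/4L\mathbb Z$.

Let $N_{\rm cl}$ and $N_q$ be the least numbers of queries that suffice to sample from $\pi$ with total-variation error at most $\varepsilon$ on average over $g$. In the quantum case, the error for each $g$ is that of the worst valid table. Computation between queries is unrestricted.

**Theorem 1.** *Fix $b>0$ and $\varepsilon\in(0,1)$, and let $\beta=b\sqrt n$. For every weakly correlated sequence of models, with the oracles above:*

(i) (Classical complexity) $\log N_{\rm cl}=(b^2/2+o(1))\,n$.

(ii) (Quantum complexity at high temperature) *If $b<2$, then $N_q=1$ for all large $n$.*

(iii) (Quantum complexity at low temperature) *If $b\ge2$, then $\log N_q=(J(b)+o(1))\,n$, where*
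$$J(b)=\frac12\int_2^b\sqrt{t^2-4}\,dt=\frac b4\sqrt{b^2-4}-\operatorname{arccosh}\frac b2 .$$

*The upper bounds use only values of $V$. The lower bounds already hold for finding a site with $V(x)\le-\beta+n^{1/4}$ with probability bounded away from zero.*

Consequently, for $b>2$ the optimal speedup is the power law
$$N_{\rm cl}=N_q^{\,b^2/(2J(b))+o(1)}.$$
Since $bJ'-2J=2\operatorname{arccosh}(b/2)>0$, this power decreases strictly from $\infty$ to $2$. The function $J$ is also the large-deviation rate of the top eigenvalue of a Gaussian orthogonal matrix [10].

| Regime | Classical queries | Quantum queries | Optimal speedup |
|---|---|---|---|
| $0<b<2$ | $e^{nb^2/2+o(n)}$ | $1$ | one query against exponentially many |
| $b=2$ | $e^{2n+o(n)}$ | $e^{o(n)}$ | superpolynomial |
| $b>2$ | $e^{nb^2/2+o(n)}$ | $e^{nJ(b)+o(n)}$ | power $b^2/(2J(b))>2$ |

Table 1: Query complexities at $\beta=b\sqrt n$ under the hypotheses of Theorem 1.

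Corollaries 7 and 8 carry the theorem to continuous domains. All the proofs use the following description of the Gibbs measure. Throughout, "with high probability" means with probability $1-o(1)$.

**Lemma 2.** *With high probability, $Z=(1+o(1))e^{\beta^2/2}$ and $\pi\{x:|V(x)+\beta|>n^{1/4}\}=o(1)$.*

*Proof.* We have $\mathbb EZ=e^{\beta^2/2}$ and
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\frac1{M^2}\sum_{x,y}e^{\beta^2K(x,y)}\le e^{\beta^2\kappa}+\frac AMe^{\beta^2}=1+o(1).$$
The sites with $|V+\beta|>n^{1/4}$ contribute $e^{\beta^2/2}\Pr(|\mathcal N(0,1)|>n^{1/4})$ to $\mathbb EZ$. Apply the inequalities of Chebyshev and Markov. ∎

In particular, an $\varepsilon$-accurate sampler outputs a site $X$ with
$$\Pr\big(V(X)\le-\beta+n^{1/4}\big)\ge1-\varepsilon-o(1).\tag{1}$$
Without queries $V(X)$ is standard normal, so $N_q\ge1$.

**Classical lower bounds from linear oracles.** A few measurements can reveal appreciable information about only a few sites. We combine the Gaussian martingale viewpoint of [11] with the device, used in [3, 4], of stopping when a candidate first becomes partly known.

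**Proposition 3.** *Assume the overlap bound of (H2), and let $T\le L$ and $8T\kappa\log M\le1$. The output $X$ of any classical $T$-query algorithm satisfies, for all $u,s>0$,*
$$\Pr\big(V(X)\le-u-1-s\big)\le M^{-1}+8TA(\log M)\,e^{-u^2/2}+e^{-s^2/2}.$$

*Proof.* Fix the algorithm's coins. By Gram–Schmidt we may assume that the queries $e_1,\dots,e_T$ are orthonormal. Each $e_t$ is determined by the earlier answers, and given those answers $\xi_t=\langle g,e_t\rangle$ is standard normal. Put
$$c_t(x)=\langle e_t,\varphi(x)\rangle,\qquad m(x)=\sum_tc_t(x)\xi_t .$$
Given all the answers, $V(X)-m(X)$ is a centred Gaussian of variance at most one. This accounts for the last term, and it remains to bound $\Pr(\min m\le-u-1)$.

Set $\eta=1/(4\log M)$. Let $\tau_x$ be the first $t$ with $\sum_{j\le t}c_j(x)^2>\eta$, or $\infty$ if there is none. Let $S=\{x:\tau_x\le T\}$. By row sums, the Gram matrix of $(\varphi(x))_{x\in S}$ has norm at most $A+\kappa|S|$. Hence
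$$\eta|S|\le\sum_t\sum_{x\in S}c_t(x)^2\le T(A+\kappa|S|).$$
As $T\kappa\le\eta/2$, every run has $|S|\le8TA\log M$.

Split $m(x)=m^-(x)+m^+(x)$ into the terms with $t<\tau_x$ and those with $t\ge\tau_x$. The event $\{\tau_x=t\}$ is determined before $\xi_t$ is seen. So both parts are martingales with conditionally Gaussian increments, of total variance at most $\eta$ and $1$ respectively. The exponential martingale bound gives
$$\Pr(m^-(x)\le-1)\le M^{-2},\qquad\Pr(m^+(x)\le-u)\le\Pr(x\in S)\,e^{-u^2/2}.$$
Sum over $x$. ∎

*Proof of Theorem 1(i).* Take $s=n^{1/4}$ and $u=\beta-2n^{1/4}-1$. If $T\le e^{(b^2/2-c)n}$ for a fixed $c>0$, then Proposition 3 applies and its bound is $o(1)$. This contradicts (1).

Conversely, draw uniform sites and accept each with probability $\min\{1,e^{-\beta(V(x)+\beta+n^{1/4})}\}$. By Lemma 2, with high probability the acceptance rate is $e^{-\beta^2/2-o(n)}$ and an accepted site has law within $o(1)$ of $\pi$. ∎

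**Quantum lower bounds from Hermite degree.** Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for the standard Gaussian measure $\gamma$. They satisfy
$$t\,h_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1},\qquad h_j'=\sqrt j\,h_{j-1}.\tag{2}$$
Let $\delta_k(u)$ be the norm of multiplication by $\mathbf 1_{(-\infty,-u]}$, restricted to the polynomials of degree at most $k$ in $L^2(\gamma)$.

We first treat *phase queries of strength $\Lambda$*. These are the unitaries $e^{\mathrm iH}$, where
$$H|v,\lambda,w\rangle=\lambda\langle g,v\rangle\,|v,\lambda,w\rangle .$$
Here $v\in\mathcal V$, $\lambda$ ranges over a finite subset of $[-\Lambda,\Lambda]$, and $w$ labels the workspace.

The argument is in the spirit of Zhandry's compressed oracle [12] and the level-by-level recursions of [13]. Total Hermite degree serves as a progress measure for learning halfspaces in [14]. We need a separate degree for each of $M\gg L$ linearly dependent directions. We concede all degrees below $k$ in every direction, and charge the algorithm only for low energies reached through higher degrees.

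**Proposition 4.** *Suppose each $v\in\mathcal V$ has $|\langle v,\varphi(x)\rangle|\le\kappa$ at all but at most $A$ sites. Let an algorithm make $Q$ phase queries of strength $\Lambda$ and output $X\in\Gamma$. If $k\ge1$ and $\sigma:=Q\Lambda\kappa\sqrt k\le\frac12$, then for all $u$,*
$$\Pr\big(V(X)\le-u\big)^{1/2}\le\delta_k(u)\,\big(1+4Q\sqrt A+\sigma^k\sqrt M\big).$$

*Proof.* Defer all measurements. Regard the state, as a function of $g$, as a unit vector $\psi$ in the Gaussian $L^2$ space of vector-valued functions.

For each site $x$, write $g=V(x)\varphi(x)+g^\perp$ and expand in the polynomials $h_l(V(x))$, with coefficients depending on $g^\perp$. Let $P_x^j$ project onto the degrees $l<j$, and let $R_x^j=1-P_x^j$.

We use two choices of multiplication operators $\theta_x$, each with a constant $D$:

- $\theta_x=1$, with $D=1$;
- $\theta_x=\mathbf 1\{V(x)\le-u\}$, with $D=\delta_k(u)$.

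In both cases $\theta_x$ commutes with $H$, and $\|\theta_xP_x^{j}\|\le D$ for $j\le k+1$. Define
$$w_j^\theta(\psi)=\Big(\sum_x\|\theta_xR_x^j\psi\|^2\Big)^{1/2},$$
and write $w_j$ for the first choice. Unitaries independent of $g$ preserve these quantities. For $j\ge1$ they vanish on the initial state, and $w_0=\sqrt M$ always.

We claim that for $1\le j\le k$ and $0\le s\le1$,
$$w_j^\theta(e^{\mathrm isH}\psi)\le w_j^\theta(\psi)+D\Big(2\sqrt A+\Lambda\kappa\sqrt k\,\sup_{0\le s'\le s}w_{j-1}(e^{\mathrm is'H}\psi)\Big).\tag{3}$$
By the triangle inequality, it suffices to bound the $\ell^2$ norm over $x$ of $\|\theta_x[P_x^j,e^{\mathrm isH}]\psi\|$. Let $E_x$ project the query register onto those $v$ that have $x$ as a near site. It commutes with $H$, $\theta_x$ and all $P_x^j$, and $\sum_xE_x\le A$.

*Near part.* The operator
$$\theta_x[P_x^j,e^{\mathrm isH}]=\theta_xP_x^je^{\mathrm isH}-e^{\mathrm isH}\theta_xP_x^j$$
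has norm at most $2D$. The vectors $E_x\psi$ therefore contribute at most $2D\sqrt A$.

*Far part.* We have $\langle g,v\rangle=\langle v,\varphi(x)\rangle V(x)+\langle g^\perp,v\rangle$, and the second term commutes with $P_x^j$. By (2), on the block with labels $(v,\lambda)$,
$$[P_x^j,H]=\lambda\langle v,\varphi(x)\rangle\sqrt j\,\big(|h_{j-1}\rangle\langle h_j|-|h_j\rangle\langle h_{j-1}|\big).$$
This bounded operator annihilates degrees below $j-1$, and its range lies in degrees at most $j$. Thus for every $\psi'$,
$$\|\theta_x[P_x^j,H](1-E_x)\psi'\|\le D\Lambda\kappa\sqrt k\,\|R_x^{j-1}\psi'\|.$$
Insert this into Duhamel's formula
$$[P_x^j,e^{\mathrm isH}]=\mathrm i\int_0^se^{\mathrm i(s-s')H}[P_x^j,H]\,e^{\mathrm is'H}\,ds'$$
and apply Minkowski's inequality. This proves (3).

Let $W_j$ be the supremum of $w_j$ over the run, including the states partway through a query. The first choice of $\theta$ in (3) gives $W_j\le2Q\sqrt A+\sigma W_{j-1}$. Since $\sigma\le\frac12$,
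$$W_{k-1}\le4Q\sqrt A+\sigma^{k-1}\sqrt M .$$
With the second choice, (3) now shows that the final state obeys
$$w_k^\theta(\psi)\le\delta_k(u)\big(2Q\sqrt A+\sigma W_{k-1}\big)\le\delta_k(u)\big(4Q\sqrt A+\sigma^k\sqrt M\big).$$

Let $\psi_x$ be the component of the final state with output $x$. The probability to be bounded is $\sum_x\|\theta_x\psi_x\|^2$. Split $\psi_x=P_x^k\psi_x+R_x^k\psi_x$. The first parts contribute at most $\delta_k(u)$ to its square root, because $\sum_x\|\psi_x\|^2=1$. The second parts contribute at most $w_k^\theta(\psi)$. ∎

Two lemmas convert this bound into the exponent of Theorem 1. The first removes the restriction to phase queries.

**Lemma 5.** *Under (H1), $Q$ queries to a random table, which for every $g$ is valid with probability at least $1-e^{-n}$, can be simulated exactly by $Qn^{O(1)}$ phase queries of strength $2\pi\cdot2^p$.*

*Proof.* Phase estimation with the phases $e^{2\pi\mathrm ij\langle g,v\rangle/(4L)}$, $0\le j<4L2^p$, takes one such query. With probability at least $8/\pi^2$ it returns one of the two points of $2^{-p}\mathbb Z/4L\mathbb Z$ adjacent to $\langle g,v\rangle$ [15]. Repeat it $r$ times, and select a result that is within $2^{-p}$ of more than half of the results, or zero if there is none. The selected value has error at most $2^{1-p}$ except with probability $e^{-\Omega(r)}$. Some $r=O(n+\log|\mathcal V|)$ makes this at most $e^{-n}/|\mathcal V|$.

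Let $S_v$ perform this procedure coherently on a register reserved for $v$. Start each register in $S_v|0\rangle$, and answer queries by the operation $\mathrm{Add}_v$ that adds its selected value. This is equivalent to using a random table with independent entries, valid with the stated probability.

Now conjugate the whole computation by $\bigotimes_vS_v$, which does not change the output law. The registers start in $|0\rangle$, and a query becomes $\sum_v|v\rangle\langle v|\otimes S_v^\dagger\,\mathrm{Add}_v\,S_v$. This costs $2r$ phase queries. ∎

**Lemma 6.** *If $k/n\to a>0$ and $u/\sqrt n\to b>2\sqrt a$, then*
$$h_k(u)e^{-u^2/4}=e^{-naJ(b/\sqrt a)+o(n)},\qquad\delta_k(u)\le e^{-naJ(b/\sqrt a)+o(n)}.$$

*Proof.* The Plancherel–Rotach formula [16, Theorem 8.22.9] states that, for $u=2\sqrt{k+1/2}\,\cosh\vartheta$ with $\vartheta$ in a compact subset of $(0,\infty)$,
$$h_k(u)e^{-u^2/4}=\Theta(k^{-1/4})\exp\big(-(k+\tfrac12)(\tfrac12\sinh2\vartheta-\vartheta)\big).$$
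The first claim follows because $J(2\cosh\vartheta)=\frac12\sinh2\vartheta-\vartheta$.

For $t\ge2\sqrt k$, induction in (2) gives $0<h_0(t)\le\dots\le h_k(t)$, and hence
$$0\le h_k'(t)/h_k(t)\le\sqrt k.\tag{4}$$
For large $n$ and $t\ge u$, the logarithmic derivative of $h_k(t)^2e^{-t^2/2}$ is therefore at most $-1$. Using parity and the Hilbert–Schmidt norm,
$$\delta_k(u)^2\le\sum_{j\le k}\int_u^\infty h_j^2\,d\gamma\le(k+1)\,h_k(u)^2e^{-u^2/2}.\qquad∎$$

*Proof of the lower bound in Theorem 1(iii).* For $b=2$ it follows from $N_q\ge1$. Let $b>2$, and consider an algorithm with at most $e^{(J(b)-c)n}$ queries, where $c>0$ is fixed. Choose $a>1$ so close to $1$ that $b>2\sqrt a$ and $aJ(b/\sqrt a)>J(b)-c/2$. Put $k=\lceil an\rceil$ and $u=\beta-n^{1/4}$.

Lemma 5 yields an algorithm with $Q\le e^{(J(b)-c)n}n^{O(1)}$ phase queries of strength $L^{o(1)}$. By (H1) and (H2),
$$\sigma\le L^{-1/2+o(1)},\qquad\sigma^k\sqrt M\le L^{-(a-1)n/2+o(n)}\le1 .$$
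Proposition 4 and Lemma 6 give $\Pr(V(X)\le-u)\le e^{-cn+o(n)}$. Since the simulated table is valid with high probability, this contradicts (1). ∎

**Hard instances: random waves and Gevrey landscapes.** Both families live on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and the target is the continuous density proportional to $e^{-\beta V}$. Quantum query points lie on a sufficiently fine dyadic grid with $n^{O(1)}$ bits per coordinate.

For the first family, fix $d\ge1$. Take an even $L$ with $n\log n=o(\log L)$ and $\log L\le n^{O(1)}$, and put $B=L^{n/d}$ and $\ell=\log L$. Draw public frequencies $\omega_1,\dots,\omega_{L/2}\in\mathbb Z^d$ independently, with probabilities proportional to $e^{-|\omega|^2/(2B^2)}$. Let
$$V(x)=\sqrt{2/L}\,\sum_{j=1}^{L/2}\big(g_j\cos(2\pi\omega_j\cdot x)+g_j'\sin(2\pi\omega_j\cdot x)\big)=\langle g,\varphi(x)\rangle .$$
This real-analytic potential is the random Fourier feature model of the periodic squared-exponential kernel. A quantum algorithm may query the individual coefficients, and the normalized derivatives $(2\pi B\ell)^{-|\mu|}\partial^\mu V$ from order zero up to any fixed order, all to $p$ bits.

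**Corollary 7.** *With high probability over the frequencies, conclusions (i)–(iii) of Theorem 1 hold for this potential on $\mathbb T^d$.*

*Proof.* Each frequency satisfies $|\omega_j|\le B\ell$ except with probability $e^{-\Omega(\ell^2)}$. Condition on this for every $j$. The frequencies remain independent, and all query vectors have norm at most one.

With high probability $\|g\|\le L$, and then the Hessian of $V$ is bounded by $(2\pi B\ell)^2L$. Each first derivative of $V$ is Gaussian with standard deviation at most $2\pi B\ell$. A union bound on a net of spacing $1/(B\ell L)$ gives, with high probability, $\sup|\nabla V|\le Bn^{C-2}$ for some constant $C$.

Let $\Gamma$ be the grid of spacing $1/G$, where $G\in[Bn^C,2Bn^C]$ is a power of two. Then $\beta V$ varies by $o(1)$ on each cell. Sampling on $\Gamma$ and sampling on $\mathbb T^d$ are therefore equivalent up to error $o(1)$, by rounding in one direction and by choosing a uniform point of the cell in the other. Also $\log M=n\log L+O(\log n)$, so (H1) holds.

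A coefficient query has overlap at most $\sqrt{2/L}$ with every site. For a derivative query $v$ at $y$, the overlap $\langle v,\varphi(x)\rangle$ is an average of $L/2$ independent terms in $[-1,1]$. By Poisson summation, its mean is within $e^{-\Omega(\ell^2)}$ of $(2\pi B\ell)^{-|\mu|}\partial^\mu K_0(y-x)$, where
$$K_0(z)=\frac{\sum_{m\in\mathbb Z^d}e^{-2\pi^2B^2|z+m|^2}}{\sum_{m\in\mathbb Z^d}e^{-2\pi^2B^2|m|^2}}.$$
The mean thus has modulus at most $e^{-\Omega(\ell^2)}$ unless $x$ is within distance $\ell/B$ of $y$. Only $n^{O(1)}$ sites are that close. Hoeffding's inequality and a union bound over the $e^{n^{O(1)}}$ pairs $(v,x)$ give (H2). ∎

The second family uses the Gevrey regularity and the local oracles of [1]. Let $q=2^m$, where $n\log n=o(m)$ and $m\le n^{O(1)}$. Let $\Gamma$ be the set of polynomials of degree less than $2n$ over $\mathbb F_q$. Define
$$V_0(c)=(q-1)^{-1/2}\sum_{z\in\mathbb F_q^\times}g_{z,c(z)}$$
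using $L=q(q-1)$ independent Gaussians $g_{z,y}$. This is a Gaussian form of the polynomial intersection objective of [5].

Identify $\Gamma$ with $\{0,1\}^d$, where $d=2nm$, and fix $t>1$. Mollifying an interval with a rescaled Gevrey bump, as in [1], gives a function $0\le\chi\le1$ supported in $(0,\frac12)$ with the following properties. It equals one on that interval outside a set of length $1/(2d^2)$, and $|\chi^{(j)}|\le(j!)^t(Cd^2)^j$ for a constant $C=C(t)$. On the cube $c/2+[0,\frac12)^d$ put
$$V(x)=V_0(c)\prod_{j=1}^d\chi(x_j-c_j/2).$$
A quantum algorithm may query $V$ and the components of $\nabla V/(Cd^2)$, to $p$ bits.

**Corollary 8.** *With high probability, $V$ is $t$-Gevrey with amplitude $2\sqrt d$ and inverse radius $Cd^2$. Conclusions (i)–(iii) of Theorem 1 hold for it on $\mathbb T^d$. The classical lower bound holds for every oracle whose answer depends only on the germ of $V$ at the query point. The quantum algorithms use $n^{O(1)}$ gates per query.*

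*Proof.* The regularity follows from the bounds on $\chi$, since $\max|V_0|\le2\sqrt d$ with high probability.

Every query vector is a multiple of one $\varphi(c)$, and distinct polynomials agree at fewer than $2n$ points. So (H2) holds with $A=1$ and $\kappa=2n/(q-1)$. Condition (H1) follows from $M=q^{2n}$. The germ of $V$ at a point is determined by a single value $V_0(c)$, so one linear query simulates any local oracle.

The region where the product of the $\chi$'s equals one fills a fraction at least $1-1/d$ of each cube. Elsewhere $e^{-\beta V}\le1+e^{-\beta V_0(c)}$. By Lemma 2, the remainder has Gibbs mass $O(1/d)$ with high probability. Sampling on $\Gamma$ and on $\mathbb T^d$ are again equivalent up to error $o(1)$. The gate count is proved at the end of the next section. ∎

**The quantum upper bound.** Like DQI [5, 7], the algorithms prepare states whose amplitudes are functions of the objective. They need only determine the *degree* of a component of the state, and (H2) alone makes this possible.

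Give $\mathbb C^\Gamma$ the norm $\|f\|^2=M^{-1}\sum_x|f(x)|^2$, and identify its unit vectors with quantum states. Let $\Pi_{\le j}$ project onto the polynomials of degree at most $j$ in the coordinates of $\varphi(x)$. Put $\Pi_j=\Pi_{\le j}-\Pi_{\le j-1}$, with $\Pi_{\le-1}=0$. These projectors do not depend on $g$, and $h_j(V)$ lies in the range of $\Pi_{\le j}$. We use the standard identity
$$\mathbb E\,h_j(V(x))\,h_l(V(y))=\mathbf 1_{j=l}\,K(x,y)^j.\tag{5}$$
The next lemma compares a dimension count with a spectral bound, as in the study of distances in Ramanujan graphs [17].

**Lemma 9.** *Fix $0<a<1$ and let $k=\lfloor an\rfloor$. There is $\zeta\le L^{-1/2+o(1)}$ such that $\mathbb E\|\Pi_{\le l}\,h_j(V)\|^2\le\zeta$ whenever $l\le k$ and $j>l$.*

*Proof.* By (5), the covariance operator $C_j$ of $h_j(V)$ has matrix $K(x,y)^j/M$. Its squared Hilbert–Schmidt norm is at most $A/M+\kappa^{2j}$. The rank of $\Pi_{\le l}$ is at most $(2L)^l$. By Cauchy–Schwarz,
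$$\big(\operatorname{Tr}\Pi_{\le l}C_j\big)^2\le A(2L)^k/M+\kappa^2(2L\kappa^2)^l .$$
The first term is at most $L^{-(1-a)n+o(n)}$. The second is at most $n^{O(n)}/L=L^{-1+o(1)}$. ∎

For $0<\lambda=O(\sqrt n)$, phase kickback prepares $e^{\mathrm i\lambda V}$ with one query. More precisely, it prepares $e^{\mathrm i\lambda'\tilde V}$, where $\tilde V(x)=F(\varphi(x))$ and $\lambda'$ is the multiple of $2\pi/(4L)$ nearest to $\lambda$. With high probability $\max|V|\le2\sqrt{\log M}$. On that event the two states differ by $e^{-\omega(n)}$ for every valid table, and $\tilde V(x)$ can be read from its residue modulo $4L$.

Write $\rho_j=e^{-\lambda^2}\lambda^{2j}/j!$ for the Poisson weights. The Hermite generating function gives
$$e^{\mathrm i\lambda V}=\sum_j\mathrm i^{\,j}\sqrt{\rho_j}\,h_j(V),\qquad e^{-\lambda V-\lambda^2}=\sum_j(-1)^j\sqrt{\rho_j}\,h_j(V).\tag{6}$$
A phase state and a Gibbs state thus differ only by the factor $\mathrm i^{\,j}$ in degree $j$, which is the Fourier–Wiener transform. Hogg [18] used a similar multiplier to solve highly constrained satisfiability problems in one step.

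*Proof of Theorem 1(ii).* Choose $b^2/4<a<1$, and set $k=\lfloor an\rfloor$ and $\lambda=\beta/2$. Prepare $e^{\mathrm i\lambda V}$, apply the unitary
$$U=\sum_{j\le k}\mathrm i^{\,j}\,\Pi_j+(1-\Pi_{\le k}),$$
and measure the site.

For $j\le k$ we have $(U-\mathrm i^{\,j})h_j(V)=(U-\mathrm i^{\,j})\Pi_{\le j-1}h_j(V)$. Cross terms between different $j$ vanish in expectation by (5). Hence (6) and Lemma 9 give
$$\mathbb E\big\|Ue^{\mathrm i\lambda V}-e^{-\lambda V-\lambda^2}\big\|^2=\sum_j\rho_j\,\mathbb E\|(U-\mathrm i^{\,j})h_j(V)\|^2\le4\zeta+4\sum_{j>k}\rho_j .$$
The right side is $e^{-\Omega(n)}$, because the Poisson mean is $b^2n/4$ and $b^2/4<a$.

The distance from a unit vector to a line equals the trace distance between the corresponding pure states. The line through $e^{-\beta V/2}$ has measurement law $\pi$. The expected sampling error is therefore $o(1)$. ∎

*Proof of the upper bound in Theorem 1(iii).* We isolate one Hermite polynomial of nearly the largest available degree, and use it as the proposal for quantum rejection sampling [19].

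Fix $0<a<1$, and set $k=\lfloor an\rfloor$, $\lambda=\sqrt k$ and $I=aJ(b/\sqrt a)>0$. Stirling's formula gives $\rho_k\ge1/(3\sqrt k)$. The projector $\Pi_k$ annihilates $h_j(V)$ for $j<k$. Applying (5) and Lemma 9 to the remaining terms of (6),
$$\mathbb E\big\|\Pi_ke^{\mathrm i\lambda V}-\mathrm i^{\,k}\sqrt{\rho_k}\,h_k(V)\big\|^2\le\zeta.\tag{7}$$

Define the acceptance function
$$f(t)=c\,e^{-\beta t}h_k(t)^{-2}\quad\text{if }|t+\beta|\le2n^{1/4},\qquad f(t)=0\quad\text{otherwise},$$
where $c$ is the largest constant for which $f\le1$. Since
$$h_k(t)^2e^{\beta t}=h_k(t)^2e^{-t^2/2}\,e^{(t+\beta)^2/2-\beta^2/2},$$
Lemma 6 gives $c=e^{-\beta^2/2-2nI+o(n)}$.

One trial takes two queries:

1. Prepare $e^{\mathrm i\lambda V}$, measure $\{\Pi_k,1-\Pi_k\}$, and reject on the second outcome.
2. Measure the site $x$, query $\tilde V(x)$, and accept with probability $f(\tilde V(x))$.

The following statements hold with high probability over $g$, for all valid tables. By (7) and Markov's inequality, the unnormalized density of accepted sites, relative to the uniform measure, is within $e^{-\omega(n)}$ in $L^1$ of $\rho_kh_k(V)^2f(\tilde V)$. By (4) and $|\tilde V-V|\le2^{1-p}$, this function equals
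$$(1+o(1))\,\rho_k\,c\,e^{-\beta V}\,\mathbf 1\{|\tilde V+\beta|\le2n^{1/4}\},$$
uniformly in $x$. By Lemma 2, an accepted site has law within $o(1)$ of $\pi$, and the acceptance probability is
$$(1+o(1))\,\rho_k\,c\,e^{\beta^2/2}=e^{-2nI+o(n)}.$$

This probability tends to zero and is known up to a factor $1+o(1)$. Run the trial coherently and apply amplitude amplification [15]. It accepts with probability $1-o(1)$ after $e^{nI+o(n)}$ queries, and it preserves the law conditioned on acceptance. Thus $\limsup n^{-1}\log N_q\le aJ(b/\sqrt a)$. Let $a\uparrow1$. ∎

*Gate count for Corollary 8.* In that family, the range of $\Pi_{\le j}$ is spanned by the characters
$$c\mapsto(-1)^{\operatorname{Tr}\sum_ze_zc(z)},$$
where $\operatorname{Tr}$ is the field trace to $\mathbb F_2$ and $(e_z)$ has at most $j$ nonzero entries. The frequency of this character is the Reed–Solomon syndrome $(\sum_ze_zz^l)_{0\le l<2n}$.

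After a Fourier transform over $\mathbb F_q^{2n}$, the projector $\Pi_j$ therefore tests whether the least weight of an error with the given syndrome is $j$. For $j<n$, the Berlekamp–Massey algorithm and root finding in characteristic two decide this in time $\mathrm{poly}(n,\log q)$; see [20] for decoding from the syndrome alone. The other operations are state preparations, reflections and arithmetic on $n^{O(1)}$ bits. ∎

**Impact.** Within the weakly correlated class, one parameter, $\log M/\log L$, fixes the optimal quantum advantage throughout the range $\beta=b\sqrt n$. The advantage is always larger than quadratic, and it survives for analytic potentials even on the circle. The quadratic law found in [1] for a hidden well appears as the limit $b\to\infty$.

The threshold $\beta=2\sqrt n$ is the point at which the Gibbs state's typical degree, $\beta^2/4$, exceeds what $M$ dimensions can resolve. In the Reed–Solomon family this is the decoding limit. Proposition 4 shows that here the limit binds all quantum query algorithms, whether or not they decode.

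Three restrictions remain. The quantum lower bound is proved for oracles with $o(\log L)$ bits of precision. For random frequencies we bound queries only, and we know no efficient circuit for $U$. Finally, landscapes with extensive correlations, such as the sparse spin glasses of [7], lie outside (H2).

## References

[1] E. Olivucci, M. Sobchuk, S. Hoque, J. Hnybida, K. W. Kim, A. Shayeghi, and P. Ronagh. Provable quantum–classical separation for continuous Gibbs sampling. arXiv:2608.24527, 2026.

[2] J. Leng, K. Wu, X. Wu, and Y. Zheng. (Sub)exponential quantum speedup for optimization. arXiv:2504.14841, 2025.

[3] T. Yamakawa and M. Zhandry. Verifiable quantum advantage without structure. *Journal of the ACM*, 71(3), 2024.

[4] M. J. Kramer, E. Gil-Fuster, B. D. M. Jones, J. Eisert, and F. J. Schreiber. A provable quantum advantage for approximate optimization via decoded quantum interferometry. arXiv:2610.02145, 2026.

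[5] S. P. Jordan et al. Optimization by decoded quantum interferometry. *Nature*, 646, 2025.

[6] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

[7] L. Zhou, N. Shutty, M. Sellke, and S. P. Jordan. Gibbs sampling in the shattered phase by decoded quantum interferometry. arXiv:2609.40345, 2026.

[8] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626, 1981.

[9] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 20, 2007.

[10] G. Ben Arous, A. Dembo, and A. Guionnet. Aging of spherical spin glasses. *Probability Theory and Related Fields*, 120:1–67, 2001.

[11] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. arXiv:1411.5729, 2014.

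[12] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In *CRYPTO*, 2019.

[13] Q. Liu and M. Zhandry. On finding quantum multi-collisions. In *EUROCRYPT*, 2019.

[14] A. Krivcenko, T. Nguyen, and R. de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.

[15] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002.

[16] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[17] E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geometric and Functional Analysis*, 26:1190–1216, 2016.

[18] T. Hogg. Highly structured searches with quantum computers. *Physical Review Letters*, 80:2473–2476, 1998.

[19] M. Ozols, M. Roetteler, and J. Roland. Quantum rejection sampling. *ACM Transactions on Computation Theory*, 5(3), 2013.

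[20] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. *SIAM Journal on Computing*, 38(1):97–139, 2008.
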